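# Reusing Validation Data in Federated Learning: Near-Tight Bounds for Visible Feedback and Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning platforms consult the same validation records many times, and the feedback of individual clients steers what is evaluated next. We determine, up to polylogarithmic factors, how much validation data this requires in the worst case. There are $M$ clients, $k$ adaptively chosen bounded statistical queries, and a target accuracy $\alpha\le 1/100$. The analyst choosing the queries sees every message, is computationally unbounded, and may know the data distributions. The number of records needed per client is

$$\tilde\Theta\Big(1+\frac{\sqrt{k/M}}{\alpha}+\frac{\min\{1,k/M\}}{\alpha^2}\Big)$$

for heterogeneous clients. For identically distributed clients, the minimum becomes $\min\{1,\sqrt k/M\}$. The lower bounds hold for all randomized interactive protocols, with no limit on communication and no privacy requirement. In particular, if heterogeneous clients each hold at most a small constant times $\alpha^{-2}$ records, then $\Omega(k/\alpha^2)$ records are needed in total, which is the cost of fresh data for every query. A secure sum reduces this to $\tilde O(\sqrt k/\alpha^2)$.

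## 1 Introduction

In Federated Learning (FL), validation metrics drive training. FederatedScope [1] makes this explicit. Its events can stop a course early or react to a drop in performance. Its auto-tuning component runs FedEx [2], which assigns configurations to individual clients and updates its policy from their feedback. The tuning experiments in [1] also show that the best validation loss seen so far can rank methods differently from test accuracy.

This raises a basic question: how long can a federation keep using its validation data before the answers become unreliable? Adaptive data analysis [4, 5] studies this question for one trusted curator, who inspects all records in secret. Such a curator can answer $k$ queries with a sample that grows like $\sqrt k$. An FL course differs in three respects.

(1) **Visible Feedback.** The tuner reads the clients' messages. Every comparison between records of different clients is therefore made in the open.

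(2) **Small Clients.** The federation may have enough data for accuracy $\alpha$ even though no single client does.

(3) **Heterogeneous Clients.** Clients have different distributions, so a query can treat each of them differently.

We give the sample complexity in the presence of all three, and we identify what each one costs.

**Contributions.** In the model of Section 2.1:

1. We characterize the sample complexity for all $k$, $M$ and $\alpha\le1/100$, up to polylogarithmic factors, for both heterogeneous and identical clients (Theorem 1).
2. We show that small heterogeneous clients cannot reuse their data (Proposition 4). The attack uses one-bit observations, and its queries assign one of two configurations to each client. Hiding individual messages removes this obstruction (Proposition 7), so secure aggregation has statistical value even when privacy is not required.
3. We locate a threshold near $\alpha^{-2}$ records per client. Heterogeneous clients a constant factor below it support $O(M)$ queries. A polylogarithmic factor above it, they support $M/\alpha^2$ queries.

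## 2 Preliminary

### 2.1 Problem Definition

Client $c\in[M]$ holds a sample $S_c$ of $m$ independent records from a distribution $P_c$ on a finite domain $\mathcal X$. The samples are independent. Put $n=Mm$ and $\bar P=\frac1M\sum_cP_c$. For a distribution or sample $Q$, we write $Qf$ for the mean of $f$ under $Q$.

A **visible protocol** is run by the clients and a server that holds no data. Every participant has independent private coins. Round $t\in[k]$ has three steps.

1. An analyst announces a query $q_t:\mathcal X\to[-1,1]$.
2. The participants exchange finitely many messages of any size. The transcript so far determines who speaks next.
3. The server announces an answer $a_t$.

The transcript $H_t$ consists of all queries, messages and answers through round $t$. The analyst sees the transcript, but not the records or the private coins. As is standard in adaptive data analysis, the analyst may be randomized, is computationally unbounded, and may know the distributions.

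A protocol is **accurate** if, for every analyst and all admissible distributions,

$$\Pr\Big[\max_{t\le k}|a_t-\bar Pq_t|\le\alpha\Big]\ge 0.9 .$$

Let $m_{\rm het}$ be the least $m\ge1$ for which every finite domain has an accurate visible protocol when the $P_c$ are arbitrary. Define $m_{\rm iid}$ in the same way under the promise $P_1=\dots=P_M$.

Throughout, $0<\alpha\le1/100$ and $L=\ln(kM/\alpha)$. The symbols $C$ and $c_0$ denote positive absolute constants that may change between statements. Tildes hide powers of $L$.

### 2.2 Related Works

**Comparisons with centralized adaptive data analysis.** Dwork et al. [4] and Bassily et al. [5] use differential privacy (DP) to answer adaptive queries, and [5] achieves $\tilde O(\sqrt k/\alpha^2)$ records. Fingerprinting attacks give the lower bound $\Omega(\sqrt k/\alpha)$ [6, 7]. Stronger lower bounds hold when answers must also match the empirical means [8, 9]. We impose no such requirement.

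A recent mechanism of Lyu, quoted in [10], uses $\tilde O(\sqrt k/\alpha+\alpha^{-4})$ records, and Gribelyuk et al. [11] address the same centralized gap. That problem is our case $M=1$, for which we claim no novelty. Cohen et al. [12] study curators without randomness, and Allouah and Duchi [13] study benchmarks that release richer feedback. Kuo et al. [3] examine noisy evaluation in federated tuning.

For visible protocols, the centralized lower bounds give only $m=\Omega((\sqrt k/\alpha+\alpha^{-2})/M)$. Applying [5] at each client, with noise that averages out, gives $m=\tilde O(\alpha^{-2}(1+\sqrt{k/M}))$. In general both are polynomially far from the truth.

**Comparisons with distributed estimation.** Communication lower bounds [14, 15] use two facts: a transcript preserves independence between participants, and bounded likelihood ratios contract information. We use both. Here the scarce resource is what the analyst has not yet learned about the records.

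Our other borrowed tools are posterior resampling [16], one-time pads and the fingerprinting identity [6, 7, 17], and the monitor argument [5]. Section 3.4 combines holdout tests [4] with online gradient descent [18]. Its reweighting is in the spirit of the dense model theorem [19].

## 3 Design of Validation Protocols

### 3.1 Overview

**Theorem 1.** *For all $k,M\ge1$ and $0<\alpha\le1/100$, put*

$$F_{\rm het}=1+\frac{\sqrt{k/M}}{\alpha}+\frac{\min\{1,k/M\}}{\alpha^2},\qquad F_{\rm iid}=1+\frac{\sqrt{k/M}}{\alpha}+\frac{\min\{1,\sqrt k/M\}}{\alpha^2}.$$

*Then*

$$\frac{c_0F_{\rm het}}{L}\le m_{\rm het}\le CL^{9/2}F_{\rm het},\qquad \frac{c_0F_{\rm iid}}{L}\le m_{\rm iid}\le CL^{9/2}F_{\rm iid}.$$

The upper bounds come from the three protocols below. Each uses one exchange between the server and the clients per query. The lower bounds come from the three attacks in Section 4. All proofs are in the appendices.

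**Example.** Let $k=M=\alpha^{-2}$. Up to logarithms, the total number of records needed is:

| Setting | Total records |
|---|---|
| One trusted curator | $\alpha^{-2}$ |
| Visible feedback, identical clients | $\alpha^{-3}$ |
| Visible feedback, heterogeneous clients | $\alpha^{-4}$ |

More generally, for identical clients with $\sqrt k\le M\le\alpha^{-2}$, the classical total $\sqrt k/\alpha^2$ is optimal up to logarithms. △

### 3.2 Supporting Small Clients

After each query, the server draws $B=\lceil2\ln(40k)/\alpha^2\rceil$ clients uniformly with replacement. For each draw, the chosen client evaluates the query on a record it has never used. The server returns the average.

**Proposition 1.** *This protocol is accurate for heterogeneous clients if $m\ge2kB/M+\ln(20M)$.*

### 3.3 Supporting Identical Clients

Each client sends $S_cq_t$ plus independent Gaussian noise, and the server returns the average.

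**Proposition 2.** *With a suitable noise variance, this protocol is accurate for identical clients if*

$$m\ge C\sqrt{\ln(2k)}\Big(\frac{\sqrt{k/M}}\alpha+\frac{\sqrt k}{M\alpha^2}\Big).$$

The transcript may distort the posterior law of a record by much more than $\alpha$. However, the distortions of different clients are orthogonal in expectation, and the analyst must apply the same function to all clients.

### 3.4 Supporting Large Heterogeneous Clients

For heterogeneous clients the distortions need not cancel. Each client must remove its own bias, while its reports carry noise that may be much larger than $\alpha$. Set

$$J=\lceil\log_2(2/\alpha)\rceil,\qquad \gamma=\frac{\alpha}{12J},\qquad \sigma=\alpha\sqrt{\frac{M}{8\ln(40k)}},$$

$$b_j=2^{-j-2},\qquad N_j=\lceil16b_j^2/\gamma^2\rceil,\qquad \eta_j=\frac{b_j}{2\sqrt{N_j}}.$$

A client divides its sample into equal blocks $S^0,\dots,S^J$. For $j<J$ it maintains a function $\lambda_j:\mathcal X\to[1-b_j,1+b_j]$, initially equal to $1$. Define

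$$W_j=\prod_{l=j}^{J-1}\lambda_l,\qquad W_J=1,\qquad E_j(q)=S^j(W_jq).$$

Note that $0\le W_j\le e^{1/2}<2$.

On receiving $q$, the client processes levels $j=J-1,\dots,0$ in that order.

- **Event.** For $s=+1$ and then $s=-1$, a noisy test checks whether $s\,(E_j(q)-E_{j+1}(q))>2\gamma$. Each level has one sparse vector tester, specified in Appendix C.3.
- **Handler.** When a test fires, replace $\lambda_j$ by $\lambda_j-\eta_jsW_{j+1}q$, clipped pointwise to its interval, and restart level $j$. Move to the next level when neither sign fires.

The client then sends $E_0(q)+\mathcal N(0,\sigma^2)$, and the server returns the average. If any level $j$ fires $N_j$ times in total, the client stops using its data and sends zeros.

**Proposition 3.** *This protocol is accurate for heterogeneous clients if*

$$m\ge C\Big(L^2\frac{\sqrt{k/M}}\alpha+\frac{L^{9/2}}{\alpha^2}\Big).$$

## 4 Attacks and a Protective Plug-In

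A curator can check a query against a holdout and reveal almost nothing when the check passes. Small clients can detect a bias of size $\alpha$ only by pooling their evidence. In a visible protocol, pooling reveals that evidence even when the query is harmless. The first two attacks exploit this.

### 4.1 Attack on Heterogeneous Clients: Client-wise Configurations

**Proposition 4.** *If $m\le(1080\alpha)^{-2}$, every visible protocol that is accurate for heterogeneous clients on the domain $[M]\times\{\pm1\}$ satisfies*

$$k\le72\,n\alpha^2.$$

A record's bit says which of two configurations does better on that record, and a query assigns one configuration to each client. The analyst asks uniformly random assignments, followed by one biased assignment. It needs only one noisy bit of knowledge about each client's distribution. A majority vote over $O(m)$ independent training records would supply that bit.

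### 4.2 Attack on Identical Clients: Posterior Sampling

**Proposition 5.** *If $m\alpha^2\ln(eM)\le c_0$, there is a finite domain on which every visible protocol that is accurate for identical clients satisfies*

$$k\le C\,(n\alpha^2)^2\ln(eM)\ln(m+1).$$

### 4.3 Attack on Clients of Any Size: Tracing

**Proposition 6.** *For all $k$, $M$ and $m$, there is a finite domain on which every visible protocol that is accurate for identical clients satisfies*

$$k\le C\,Mm^2\alpha^2\ln(n/\alpha).$$

The corresponding centralized bound is $k=O(n^2\alpha^2)$. Visibility reduces it by a factor of $M$, up to the logarithm.

### 4.4 Behavior Plug-In: Secure Summation

For comparison, we record the bound of [5] in a form that allows heterogeneous records.

**Proposition 7.** *Suppose each client sends $S_cq_t+\mathcal N(0,\sigma^2)$, with $\sigma$ as in Section 3.4, and only the average is revealed. The answers are accurate for heterogeneous clients if $n\ge CL\sqrt k/\alpha^2$.*

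## 5 Conclusions

With visible feedback, the value of validation data depends on how it is divided among clients. In the worst case, small heterogeneous clients must spend fresh records on every query. Reuse becomes possible if the clients share a distribution, if each holds somewhat more than $\alpha^{-2}$ records, or if their messages are hidden by a secure sum.

The lower bounds are information-theoretic. They do not cover private channels, or encryption against a computationally bounded analyst. The exact logarithmic factors remain open.

## Appendix A: Basic Lemmas

The *state* $D_c$ of a participant consists of its records, its coins, and any hidden variables attached to it. Information is measured in nats.

**Lemma 1.** *Suppose the states are independent given a random variable $R$, and the analyst uses only $R$, the transcript and fresh coins. Then the states are independent given $R$ and any prefix of the transcript.*

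*Proof.* Use induction on the prefix. A message is a function of the preceding transcript and one state, so conditioning on it changes only one factor of the product law. A query is conditionally independent of all states. ∎

**Lemma 2.** *Suppose the states are independent given $G$, which includes the current query and the preceding transcript. Let $Y$ be the messages and answer of the current round. Let $\varphi_c=\varphi_c(D_c,G)$ satisfy $\mathbb E[\varphi_c\mid G]=1$ and $|\varphi_c-1|\le\frac12$. Let $\mathbb Q$ have density $\prod_c\varphi_c$ with respect to the original law $\mathbb P$. For every event $A$ determined by $(G,Y)$,*

$$2(\mathbb P(A)-\mathbb Q(A))^2\le\sum_c\mathbb E\big(\mathbb E[\varphi_c\mid G,Y]-1\big)^2 .$$

*Proof.* Put $\Delta_c=\mathbb E[\varphi_c\mid G,Y]-1$, so that $\mathbb E\Delta_c=0$ and $|\Delta_c|\le\frac12$. By Lemma 1, the law of $(G,Y)$ under $\mathbb Q$ has density $\prod_c(1+\Delta_c)$. Since $-\ln(1+x)\le-x+x^2$ for $x\ge-\frac12$,

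$$\mathrm{KL}(\mathbb P_{G,Y}\|\mathbb Q_{G,Y})=-\sum_c\mathbb E\ln(1+\Delta_c)\le\sum_c\mathbb E\Delta_c^2.$$

Apply Pinsker's inequality. ∎

**Lemma 3.** *Write $\Psi(Z\mid G)=\mathbb E(\mathbb E[Z\mid G])^2$. If $|Z|\le K$, changing the law of $(Z,G)$ by $\nu$ in total variation changes $\Psi(Z\mid G)$ by at most $4K^2\nu$.*

*Proof.* We have $\Psi(Z\mid G)=\sup_{|f|\le K}\mathbb E[2f(G)Z-f(G)^2]$, and the integrand lies in $[-3K^2,K^2]$. ∎

**Lemma 4.** *On any domain with at least two points, accuracy requires $n\alpha^2\ge1/8$, even for identical clients.*

*Proof.* One accurate answer distinguishes sign-valued records of mean $0$ from those of mean $3\alpha$, with total variation at least $0.8$. The divergence per record from the latter law to the former is at most $9\alpha^2$. Pinsker's inequality gives $1.28\le9n\alpha^2$. ∎

## Appendix B: Analysis of the Attacks

In each proof we draw the distributions at random. Accuracy holds for every fixed draw, so it also holds on average.

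### B.1 Proof of Proposition 4

**Instance.** Put $w=1/(30\sqrt m)$ and $h=12\alpha/w$. The assumption on $m$ gives $h\le1/3$. Draw independent uniform signs $\theta_c$. A record of client $c$ is $(c,x)$, where $x$ is a sign with mean $w\theta_c$.

The analyst receives hints $\tau_c$, obtained by flipping each $\theta_c$ independently with probability $1/4$. We include $\theta_c$ and $\tau_c$ in the state $D_c$.

For $s\in\{\pm1\}^M$, the query $q_s(c,x)=s_cx$ has value

$$V=\frac wM\sum_cs_c\theta_c .$$

By Lemma 4,

$$\frac{w^2}{M\alpha^2}=\frac{mw^2}{n\alpha^2}\le\frac8{900}<0.01. \tag{1}$$

**Reference run.** The analyst asks a fresh uniform $s$ in every round. Chebyshev's inequality and (1) give $|V|\le\alpha$ with probability at least $0.99$. Hence, in every round,

$$\mathbb P(a_t>2\alpha)\le0.11 .$$

Let $\bar\theta_{c,t}=\mathbb E[\theta_c\mid H_t]$, so that $\mathbb E[\tau_c\mid H_t]=\bar\theta_{c,t}/2$. Pinsker's inequality and data processing give

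$$\mathbb E\bar\theta_{c,t}^2\le2I(\theta_c;H_t)\le2I(\theta_c;S_c)\le2mw^2. \tag{2}$$

The last step uses that a sign of mean $\pm w$ has divergence at most $w^2$ from a uniform sign.

**Attack in round $t$.** Follow the reference run through round $t-1$. Then draw the $s_c$ independently with means $h(\tau_c-\bar\theta_{c,t-1}/2)$. The law $\mathbb Q$ of this run through round $t$ has density $\prod_c\varphi_c$ with respect to the reference law, where

$$\varphi_c=1+hs_c(\tau_c-\bar\theta_{c,t-1}/2).$$

With $G=(H_{t-1},s)$, we have $\mathbb E[\varphi_c\mid G]=1$ and $|\varphi_c-1|\le3h/2\le1/2$. In particular, the biased assignment is still uniform given the past transcript.

Under $\mathbb Q$ and given $H_{t-1}$, the products $s_c\theta_c$ are independent by Lemma 1. Their means are $\frac h2(1-\bar\theta_{c,t-1}^2)$.

By (2) and Markov's inequality, $\frac1M\sum_c\bar\theta_{c,t-1}^2\le\frac14$ with probability at least $0.99$. On this event the conditional mean of $V$ is at least $3wh/8=4.5\alpha$. By Chebyshev's inequality and (1), $V\ge3.5\alpha$ with overall probability at least $0.98$. Accuracy then gives

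$$\mathbb Q(a_t>2\alpha)\ge0.88 .$$

**Summing over rounds.** Since $2(0.77)^2>1$, Lemma 2 yields, for every $t$,

$$1\le\frac{h^2}4\sum_c\mathbb E(\bar\theta_{c,t}-\bar\theta_{c,t-1})^2 .$$

All these expectations refer to the same reference run. In that run, $\bar\theta_{c,t}$ is a martingale starting at zero. Summing over $t$ and applying (2),

$$k\le\frac{h^2}4\,M\cdot2mw^2=72\,n\alpha^2. \qquad ∎$$

### B.2 Proof of Proposition 5

**Instance.** Put $w=5\alpha$ and $d=\lceil200nw^2\rceil$. Lemma 4 gives $d\le Cn\alpha^2$. Draw $\theta$ uniformly from $\{\pm1\}^d$. A record is $(j,x)$, where $j$ is uniform in $[d]$ and $x$ is a sign with mean $w\theta_j$. The query $q_s(j,x)=s_jx$ has value $w\langle s,\theta\rangle/d$.

**Clipping the likelihood.** Let $p_\theta$ be the law of one client's sample, and let $p_0$ be the uniform law. The log-likelihood ratio $\ell_\theta=\ln(p_\theta/p_0)$ is a sum of $m$ independent terms, each in an interval of length $3w$. Its mean is at most $mw^2$ under $p_\theta$ and at least $-mw^2$ under $p_0$. Put

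$$\rho=mw^2+3w\sqrt{\tfrac m2\ln(2000M)} .$$

For small enough $c_0$, we have $\rho\le C\alpha\sqrt{m\ln(eM)}\le1/10$. Hoeffding's inequality gives

$$p_\theta(\ell_\theta>\rho)+p_0(\ell_\theta<-\rho)\le\frac1{1000M}.$$

Define $\tilde p_\theta$ by clipping $\ell_\theta$ to $[-\rho,\rho]$ and normalizing. Clipping changes the measure by at most $1/(1000M)$ in $\ell_1$, and so does normalizing. Replacing $p_\theta$ by $\tilde p_\theta$ at all clients therefore changes any run by at most $0.001$ in total variation.

We work in this clipped model, where the failure probability is at most $0.101$. By symmetry the normalizing constant does not depend on $\theta$. Thus $\tilde p_s/\tilde p_\theta\in[e^{-2\rho},e^{2\rho}]$ for all $s$ and $\theta$. This ratio depends only on the histogram $\Gamma_c$ of the sample, whose entropy is at most $2d\ln(m+1)$.

**Reference run.** In round $t$, the analyst uses fresh coins to draw $s_t$ from the posterior of $\theta$ given $H_{t-1}$, and asks $q_{s_t}$. This analyst never looks at $\theta$.

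Write $S$ for all the data. Given $H_{t-1}$, the vectors $s_t$ and $\theta$ are independent and identically distributed. Hence

$$\frac{\mathbb E\langle s_t,\theta\rangle}d=\frac1d\sum_j\Psi(\theta_j\mid H_{t-1})\le\frac1d\sum_j\Psi(\theta_j\mid S)\le\frac{2nw^2}d+0.004\le0.02 .$$

For the second inequality, the unclipped model satisfies

$$\sum_j\Psi(\theta_j\mid S)\le2\sum_jI(\theta_j;S)\le2I(\theta;S)\le2nw^2,$$

and Lemma 3 accounts for clipping.

Markov's inequality applied to $1+\langle s_t,\theta\rangle/d$ gives $\mathbb P(\langle s_t,\theta\rangle>d/2)\le0.68$. Outside this event the query value is at most $2.5\alpha$. Therefore

$$\mathbb P(a_t\ge4\alpha)\le0.781 .$$

**Attack in round $t$.** Follow the reference run through round $t-1$, and then ask $q_\theta$. Its value is $5\alpha$, so $a_t\ge4\alpha$ with probability at least $0.899$.

To compare the runs, put $G=(\theta,H_{t-1},s_t)$ and

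$$\Lambda_c=\frac{\tilde p_{s_t}(S_c)}{\tilde p_\theta(S_c)},\qquad\varphi_c=\frac{\Lambda_c}{\mathbb E[\Lambda_c\mid G]} .$$

The states are independent given $G$, and $|\varphi_c-1|\le e^{4\rho}-1\le5\rho\le\frac12$.

The reference analyst does not use the parameter. So for fixed $s$ and $\theta$, the joint laws of the states and $H_{t-1}$ under these two parameters have likelihood ratio $\prod_c\tilde p_s(S_c)/\tilde p_\theta(S_c)$. Tilting by $\prod_c\varphi_c$ thus preserves the law of $G$, and gives the states their conditional law given $H_{t-1}$ under parameter $s_t$.

Also, $(H_{t-1},s_t)$ has the same law as $(H_{t-1},\theta)$. The tilted transcript therefore has exactly the law of the attack transcript, with $s_t$ playing the role of the true parameter. Lemma 2 gives

$$0.02\le\sum_c\mathbb E\big(\mathbb E[\varphi_c\mid G,Y]-1\big)^2 .$$

**Summing over rounds.** Let $\mu_c$ and $\mu_c'$ be the laws of $\Gamma_c$ given $G$ and given $(G,Y)$. Then

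$$|\mathbb E[\varphi_c\mid G,Y]-1|\le5\rho\|\mu_c'-\mu_c\|_1 .$$

Pinsker's inequality gives $0.02\le50\rho^2\sum_cI(\Gamma_c;Y\mid G)$. By the chain rule, for each $c$ these information terms sum over $t$ to at most the entropy of $\Gamma_c$. Hence

$$k\le C\rho^2Md\ln(m+1)\le C(n\alpha^2)^2\ln(eM)\ln(m+1). \qquad ∎$$

### B.3 Proof of Proposition 6

**Instance.** Put $U=\lceil10^4n^4/\alpha^2\rceil$. Each identifier $u\in[U]$ receives an independent uniform pad $r_u\in\{\pm1\}^k$. The common distribution $P$ is uniform on the pairs $(u,r_u)$. Let $u_i$ be the identifier of record $i\in[n]$. Two records share an identifier with probability at most $\nu=n^2/U$.

In round $t$, the analyst draws $p_t$ uniformly from $[-1,1]$. It then draws independent signs $x_{t,u}$ of mean $p_t$ for all $u\in[U]$.

Let $G_t$ consist of $H_t$ and all $p_s$, $x_{s,u}$ and $r_u(s)$ with $s\le t$. It does not contain the table of future pad bits. Let $\pi_t^i$ be the posterior of $u_i$ given $G_t$, and put

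$$A_t=\Big\{u:\sum_i\pi_{t-1}^i(u)\le1/n\Big\}.$$

At most $n^2$ identifiers lie outside $A_t$. The query is

$$q_t(u,r)=\mathbf 1[u\in A_t]\,x_{t,u}\,r_u(t)\,r(t).$$

Its value is $\frac1U\sum_{u\in A_t}x_{t,u}$. By Chebyshev's inequality, this differs from $p_t$ by less than $\alpha$ with probability at least $0.999$. Thus

$$\Pr[|a_t-p_t|\ge2\alpha]\le0.101 .$$

Fix $t$, and define

$$Z_c=\sum_{i\text{ held by }c}\mathbf 1[u_i\in A_t](x_{t,u_i}-p_t),\qquad Z=\sum_cZ_c .$$

Let $Z^\circ$ be the same total with each distinct identifier counted once.

**Step 1: accuracy reveals $Z$.** Condition on $G_{t-1}$, all records, all participants' coins, and the products $x_{t,u}r_u(t)$ for unsampled $u$. The bits $r_u(t)$ of unsampled identifiers have not been used before. So all these variables are jointly independent of $(p_t,x_t)$.

After conditioning, $a_t$ is a function of the signs $x_{t,u}$ for sampled $u\in A_t$. Their likelihood $f(p)=\prod_u\frac{1+px_{t,u}}2$ satisfies $(1-p^2)f'(p)=f(p)\sum_u(x_{t,u}-p)$.

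Let $g$ be $a_t-p_t$ clipped to $[-2\alpha,2\alpha]$. For each fixed value of the signs, the derivative of $(1-p^2)f(p)g$ with respect to $p=p_t$ integrates to zero over $[-1,1]$. Summing over the signs and removing the conditioning gives

$$\mathbb E[g(Z^\circ-2p_t)]=\mathbb E\big[(1-p_t^2)\mathbf 1[|a_t-p_t|<2\alpha]\big]\ge\tfrac23-0.101 .$$

We have $|\mathbb E[2p_tg]|\le2\alpha$ and $|\mathbb E[g(Z-Z^\circ)]|\le4\alpha n\nu$. Hence $\mathbb E[gZ]\ge\frac12$. Since $g$ is determined by $G_t$ and $|g|\le2\alpha$, Cauchy–Schwarz gives

$$\Psi(Z\mid G_t)\ge\frac1{16\alpha^2}. \tag{3}$$

**Step 2: the clients' contributions add.** Consider a modified run through round $t$ in which every record receives its own independent pad bits after position $t$. The analyst uses the same rules as before. The two runs can be coupled to agree whenever the identifiers are distinct.

In the modified run, the states are independent given the first $t$ columns of the pad table and all $(p_s,x_s)$ with $s\le t$. By Lemma 1 they are independent given $G_t$. Using primes for this run,

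$$\Psi'(Z\mid G_t)=\sum_c\Psi'(Z_c\mid G_t)+\sum_{c\ne c'}\mathbb E'[Z_cZ_{c'}].$$

The signs $x_{t,u}$ are fresh, so only equal identifiers contribute to the last sum. That sum is at most $\nu$. Apply Lemma 3 with $|Z|\le2n$ and $|Z_c|\le2m$. Since $33n^2\nu\le1$, the original run satisfies

$$\Psi(Z\mid G_t)\le\sum_c\Psi(Z_c\mid G_t)+1. \tag{4}$$

**Step 3: each client has a finite budget.** We have

$$\mathbb E[Z_c\mid G_t]=\sum_{i\text{ held by }c}\ \sum_{u\in A_t}\pi_t^i(u)(x_{t,u}-p_t).$$

Let $B_c$ be this expression with $\pi_{t-1}^i$ in place of $\pi_t^i$. Freshness of the signs and the definition of $A_t$ give

$$\sum_c\mathbb EB_c^2\le\mathbb E\sum_{u\in A_t}\Big(\sum_i\pi_{t-1}^i(u)\Big)^2\le1 .$$

By Cauchy–Schwarz and Pinsker's inequality,

$$(\mathbb E[Z_c\mid G_t]-B_c)^2\le4m\sum_{i\text{ held by }c}\|\pi_t^i-\pi_{t-1}^i\|_1^2\le8m\sum_{i\text{ held by }c}\mathrm{KL}(\pi_t^i\|\pi_{t-1}^i).$$

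Combining these bounds with (3) and (4),

$$\frac1{16\alpha^2}\le3+16m\sum_{i=1}^n\mathbb E\,\mathrm{KL}(\pi_t^i\|\pi_{t-1}^i).$$

For each $i$, the expected divergences sum over $t$ to $I(u_i;G_k)\le\ln U$. Since $\alpha\le1/100$, we obtain $k\le260\,\alpha^2mn\ln U$. ∎

## Appendix C: Analysis of the Protocols

### C.1 Proof of Proposition 1

First give every client an unlimited supply of records. Given the past and the current query, the $B$ requested records are independent draws from $\bar P$. By Hoeffding's inequality, some answer is inaccurate with probability at most $2ke^{-B\alpha^2/2}\le1/20$.

The demand on one client is binomial with mean $\mu=kB/M$. It exceeds $2\mu+\ln(20M)$ with probability at most $e^{(e-1)\mu-2\mu}/(20M)\le1/(20M)$. Thus no client runs out of records, except with probability $1/20$. ∎

### C.2 Proof of Proposition 2

Use noise of standard deviation $\sigma_0=\alpha\sqrt M/(20\sqrt{2\ln(2k)})$, and put $\varepsilon=2\sqrt k/(m\sigma_0)$. The assumption on $m$ gives $\varepsilon\le\min\{1,\alpha\sqrt M/30\}$. Fix the common distribution $P$ and the analyst's coins, and write $H=H_k$.

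Let $f_c(x)$ be the likelihood ratio of $H$ when one record of client $c$ is fixed to $x$, relative to the unconditional law of $H$. By Bayes' rule, $f_c$ is the posterior density of that record with respect to $P$. By symmetry it is the same for all records of client $c$.

Changing one record shifts the mean of each of the client's $k$ messages by at most $2/m$. Each step therefore multiplies the second moment of the likelihood ratio by at most $\exp(4/(m\sigma_0)^2)$. Joint convexity of the $\chi^2$ divergence gives

$$\mathbb E(f_c(x)-1)^2\le e^{\varepsilon^2}-1\le2\varepsilon^2 .$$

Given the data, the density of the messages is a product of $M$ factors. Each factor depends on the transcript and on one client's sample. So for $c\ne c'$, the product $f_c(x)f_{c'}(x)$ is the likelihood ratio obtained by fixing one record of each of these clients to $x$. Its mean is $1$.

The cross terms therefore vanish, and $\Delta=\frac1M\sum_c(f_c-1)$ satisfies

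$$\mathbb E\|\Delta\|_{L^2(P)}^2\le2\varepsilon^2/M .$$

Write $a_t=Sq_t+\xi_t$, where $S$ is the pooled sample and $\xi_t\sim\mathcal N(0,\sigma_0^2/M)$. Taking conditional expectations given $H$,

$$a_t-Pq_t=P(q_t\Delta)+\mathbb E[\xi_t\mid H].$$

Consequently,

$$\mathbb E\max_t|a_t-Pq_t|\le\varepsilon\sqrt{2/M}+\sigma_0\sqrt{2\ln(2k)/M}\le\alpha/10 .$$

Markov's inequality completes the proof. ∎

### C.3 Proof of Proposition 3

We use three standard facts, for $0<\varepsilon<1$ and $0<\delta,\beta<1/2$. The statistics may be chosen adaptively. Each has sensitivity $\Delta$ under replacement of one record.

- **Sparse vector** [20, Section 3.6]. There is an $(\varepsilon,\delta)$-DP tester for $K$ threshold comparisons that stops after $N\le K$ positive answers. With probability $1-\beta$, all its answers are correct up to a margin $C\Delta\sqrt{N\ln(1/\delta)}\ln(2K/\beta)/\varepsilon$.
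- **Gaussian noise** [21]. Releasing $k$ statistics with Gaussian noise of standard deviation at least $C\Delta\sqrt{k\ln(1/\delta)}/\varepsilon$ is $(\varepsilon,\delta)$-DP.
- **Concurrent composition** [22]. When interactive DP mechanisms are interleaved, their parameters $\varepsilon$ and $\delta$ add.

We also need a multiplicative form of the monitor argument of [5].

**Lemma 5.** *Let $S$ consist of $r$ independent records with average law $P$. Let an $(\varepsilon,\delta)$-DP algorithm output $f:\mathcal X\to[0,1]$. Put $T=\lceil1/\beta\rceil$ and*

$$z=\frac{4\ln(T+1)}{\varepsilon r}+2T\delta .$$

*Each of the inequalities $Sf\le e^{2\varepsilon}Pf+z$ and $Sf\ge e^{-2\varepsilon}Pf-z$ fails with probability at most $\beta$.*

*Proof.* Define the score $R$ as $Sf-e^{2\varepsilon}Pf$ for the first inequality, and as $e^{-2\varepsilon}Pf-Sf$ for the second. Run $T$ independent copies, and add a dummy copy with $f=0$ and score zero. Select copy $l$ with probability proportional to $\exp(\varepsilon rR_l/2)$.

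The selected index $l^*$ and its function are $(2\varepsilon,\delta)$-DP in all the records. Let $x_{l,i}$ be record $i$ of copy $l$, and let $x'_{l,i}$ be an independent record with the same law. Swapping the two gives

$$\mathbb E\big[\mathbf 1[l^*=l]f_l(x_{l,i})\big]\le e^{2\varepsilon}\,\mathbb E\big[\mathbf 1[l^*=l]f_l(x'_{l,i})\big]+\delta,$$

and also the inequality with the two expectations exchanged. Summing over $l$ and averaging over $i$ gives $\mathbb ER_{l^*}\le T\delta$.

The selection loses at most $2\ln(T+1)/(\varepsilon r)$ in expectation relative to the largest score. Hence $\mathbb E\max_lR_l\le z/2$. If $\Pr[R>z]>\beta$, this nonnegative maximum would exceed $z$ with probability greater than $1/2$, a contradiction. ∎

**Parameters.** Fix one client, with distribution $P$. Treat the analyst and all other participants as one adversary. Set

$$\varepsilon_j=b_j/5,\qquad\beta=\frac1{20M(5J+4k)},\qquad\delta=\frac{\gamma\beta}{400}.$$

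Since $J\ge8$ and $\alpha/16<b_J\le\alpha/8$, we have $\varepsilon_j\ge\gamma$ and $\sqrt{N_j}/\varepsilon_j\le21/\gamma$. Also, $e^{4\varepsilon_j}\le1+b_j$.

The assumption on $m$ permits blocks of size

$$r\ge C\Big(\frac{L^{3/2}}{\gamma^2}+\frac{\sqrt{kL}}\sigma\Big).$$

Tester $j$ is run with privacy parameters $(\varepsilon_j/4,\delta/2)$ and stops after $N_j$ positive answers. It performs at most $2(k+N_j)$ comparisons, each of sensitivity $4/r$. Except with probability $\beta$, its margin is at most $\gamma$. The Gaussian releases are $(\varepsilon_0/2,\delta/2)$-DP in block $0$.

**Privacy of each block.** For the analysis, add all test outcomes to the transcript. This extended transcript determines every function $\lambda_j$. Block $j$ is accessed only by testers $j-1$ and $j$, where these exist, and by the Gaussian releases if $j=0$. Since $\varepsilon_{j-1}=2\varepsilon_j$, the extended transcript is $(\varepsilon_j,\delta)$-DP in block $j$.

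Lemma 5 thus applies to each block, with the other blocks treated as internal randomness. Our parameters give $z\le\gamma/50$ in every application, and we use this common value below.

**No level reaches its limit.** Fix $j$, and abbreviate $b=b_j$, $N=N_j$ and $\eta=\eta_j$. Suppose level $j$ fires $N$ times. At firing $l$, let $g_l=sW_{j+1}q$, and let $\lambda^{(l)}$ be the value of $\lambda_j$ before the update. Then $|g_l|\le2$. If the tester has margin $\gamma$,

$$S^j(\lambda^{(l)}g_l)-S^{j+1}g_l\ge\gamma. \tag{5}$$

Put $g=\frac1{2N}\sum_lg_l$, and put $g=0$ on runs with fewer than $N$ firings. This function takes values in $[-1,1]$ and is determined by the extended transcript.

At each point $x$, the updates are projected online gradient descent. The usual regret bound [18], with comparator $1-b\,\mathrm{sign}(g(x))$, gives

$$\sum_l\lambda^{(l)}(x)g_l(x)\le2N\big(g(x)-b|g(x)|\big)+\frac{b^2}{2\eta}+2\eta N .$$

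The last two terms sum to $2b\sqrt N$. Sum (5) over $l$, divide by $2N$, and write $g=g^+-g^-$:

$$\frac\gamma2\le\big[(1-b)S^jg^+-S^{j+1}g^+\big]+\big[S^{j+1}g^--(1+b)S^jg^-\big]+\frac b{\sqrt N}. \tag{6}$$

Apply Lemma 5 to both blocks with parameter $\varepsilon_j$. Except with probability $4\beta$,

$$S^jg^+\le(1+b)S^{j+1}g^++3z,\qquad S^{j+1}g^-\le(1+b)S^jg^-+3z .$$

The right side of (6) is then at most $6z+\gamma/4<\gamma/2$, a contradiction. So except with probability $5J\beta$, all testers have margin $\gamma$ and the client never stops.

**Accuracy.** When level $j$ finishes, $|E_j(q)-E_{j+1}(q)|\le3\gamma$. Updates at smaller indices change neither term. At the time of each release, therefore,

$$|E_0(q_t)-S^Jq_t|\le3J\gamma=\alpha/4 .$$

Apply Lemma 5 in block $J$ to every $q_t^+$ and $q_t^-$. Except with probability $4k\beta$, all rounds satisfy

$$|S^Jq_t-Pq_t|\le b_J+2z\le\alpha/4 .$$

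A union bound over clients shows that all estimates, before noise is added, have error at most $\alpha/2$ with probability at least $19/20$. The average noise in each round is $\mathcal N(0,\sigma^2/M)$. With probability at least $19/20$, all $k$ of these averages are at most $\alpha/2$ in absolute value. ∎

### C.4 Proof of Proposition 7

The revealed averages form a Gaussian mechanism with sensitivity $2/n$ and standard deviation $\alpha/\sqrt{8\ln(40k)}$. Under the assumption on $n$, it is $(\alpha/10,\ \alpha/(10^4k))$-DP.

Apply Lemma 5 to the pooled sample $S$ and every $q_t^\pm$, with $\beta=1/(80k)$. Then $z\le\alpha/8$. With probability at least $19/20$, all rounds satisfy

$$|Sq_t-\bar Pq_t|\le e^{\alpha/5}-1+2z\le\alpha/2 .$$

The noise is bounded as in Appendix C.3. ∎

## Appendix D: Proof of Theorem 1

**Upper bounds.** For heterogeneous clients, use Proposition 1 when $k\le M$ and Proposition 3 otherwise. For identical clients, use Proposition 2 when $k\le M^2$ and Proposition 3 otherwise.

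**Lower bounds.** Both $F_{\rm het}$ and $F_{\rm iid}$ are at most $3k/\alpha^2$. We may therefore assume $m\le k/\alpha^2$, which makes $\ln(m+1)$ and $\ln(n/\alpha)$ both $O(L)$.

Identical clients are a special case of heterogeneous clients, so in both settings Proposition 6 gives

$$m\ge\frac{c_0\sqrt{k/M}}{\alpha\sqrt L}.$$

For heterogeneous clients, Proposition 4 shows that either $m>(1080\alpha)^{-2}$ or $m\ge k/(72M\alpha^2)$. Hence

$$m\ge \frac{c_0\min\{1,k/M\}}{\alpha^2}.$$

For identical clients, Proposition 5 shows that either $m\alpha^2\ge c_0/L$ or $Mm\alpha^2\ge c_0\sqrt k/L$. Hence

$$m\ge\frac{c_0\min\{1,\sqrt k/M\}}{\alpha^2L}.$$

Together with $m\ge1$, these bounds prove the theorem. ∎
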